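# Nearly Maximally Contractive Couplings of the Random Walk Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, coupled Markov chains must be drawn together before they can meet. O'Leary, Wang and Jacob showed that a few evaluations of the target suffice to maximize the one-step meeting probability of two Metropolis–Hastings chains, and asked whether contraction can be maximized in the same way. We answer this question for the random walk Metropolis algorithm with $\mathrm N(x,\sigma^2I_d)$ proposals, measuring contraction by the expected squared distance after one step. No algorithm that sees the target through finitely many evaluations attains the optimum on every smooth target. With at most $n$ evaluations per step, where $8\le n\le d^2$, the smallest worst-case gap to the optimum is of order $\sigma^2d/\sqrt n$. Relative to the mean squared length of a proposed step, this rate is free of the dimension. The coupling that attains it has exact marginals, uses no gradients, and needs no regularity of the target. For $n\le d$, a variant with $O(n)$ evaluations on average has the same guarantee and also maximizes the meeting probability.

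## 1 Introduction

The random walk Metropolis (RWM) algorithm (Metropolis et al., 1953) is among the least demanding Markov chain Monte Carlo methods, since it requires only pointwise values of an unnormalized density. Running two coupled copies yields convergence diagnostics and unbiased estimators (Johnson, 1998; Biswas et al., 2019; Jacob et al., 2020). The cost of these procedures depends on how quickly the copies approach each other, and recent efficiency bounds are stated directly in terms of contraction (Papp and Power, 2026).

Two criteria are natural for one step of a coupling: the probability that the chains meet, and the expected distance between them. O'Leary, Wang and Jacob (2020), henceforth OWJ, optimized the first using a bounded expected number of target evaluations. In their discussion they raise the possibility of maximally contractive couplings, which would optimize the second. This is an optimal transport problem in $\mathbb R^d$ between two distributions known only through evaluations, so one might expect even a rough solution to have a cost exponential in $d$.

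We show that exact optimality is impossible, but that there is no such curse of dimension. For $1/d\le\varepsilon\le1$, order $\varepsilon^{-2}$ evaluations bring the expected squared distance within $\varepsilon\sigma^2d$ of the optimum for every target. No fixed budget of smaller order does so. In Section 2 we set up the problem, review earlier work, and state the main result. In Section 3 we construct the couplings, including one that is also maximal in the sense of OWJ. In Section 4 we give three families of examples that limit what any implementable coupling can achieve. Section 5 lists the questions that remain.

## 2 Contractive Couplings

### 2.1 Setting and Definitions

We write $\gamma=\mathrm N(0,I_d)$, $|\cdot|$ for the Euclidean norm, $s\wedge t=\min(s,t)$, and $s_+=\max(s,0)$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

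A target is a positive integrable function $\pi$ on $\mathbb R^d$. From the state $x$, the RWM kernel $P$ proposes $x'\sim Q(x,\cdot)=\mathrm N(x,\sigma^2I_d)$ and accepts with probability $a(x,x')=1\wedge\pi(x')/\pi(x)$. As in OWJ, $q$ is the proposal density, $f=qa$, and $r(x)=1-\int f(x,x')\,dx'$ is the rejection probability.

Let $(X,Y)$ follow a coupling $\bar P((x,y),\cdot)$ of $P(x,\cdot)$ and $P(y,\cdot)$. Its *excess* is

$$\operatorname{Ex}(x,y)=\mathbb E|X-Y|^2-W_2^2\big(P(x,\cdot),P(y,\cdot)\big),$$

where $W_2^2$ is the minimum expected squared distance over all couplings. The coupling is *maximally contractive* at $(x,y)$ if its excess is zero.

It is convenient to work with the increments $\xi=(X-x)/\sigma$ and $\eta=(Y-y)/\sigma$. The law of $\xi$ is

$$\mu_x=a_x\gamma+r(x)\delta_0,\qquad a_x(z)=a(x,x+\sigma z),$$

and we write $\lambda_x$ for the law of $|\xi|$. The means of $\xi$ and $\eta$ do not depend on the coupling, so expanding the square gives

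$$\operatorname{Ex}(x,y)=\sigma^2\big(\mathbb E|\xi-\eta|^2-W_2^2(\mu_x,\mu_y)\big).\tag{1}$$

Every coupling has excess at most $4\sigma^2d$. Under the usual scaling $\sigma^2=\ell^2/d$, the unit $\sigma^2d$ is the constant $\ell^2$.

An *implementable coupling* is a randomized algorithm that receives $x$, $y$ and $\sigma$, evaluates $\pi$ at adaptively chosen points, and stops almost surely. For every smooth target, its output must follow a coupling of $P(x,\cdot)$ and $P(y,\cdot)$. We measure cost by the number of evaluations, and our lower bounds allow unlimited computation between them.

### 2.2 Status Quo: Maximal and Gradient-Based Couplings

The couplings of Johnson (1998), Jacob et al. (2020) and OWJ are implementable with a bounded expected number of evaluations. O'Leary (2021) applies optimal transport ideas to the proposal and acceptance steps separately. This need not give an optimal coupling of the full transition, because a step accepted by only one chain contributes about $d$ to $|\xi-\eta|^2$.

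The closest work is that of Papp and Sherlock (2022), who study the same squared-distance criterion. Their GCRN coupling synchronizes acceptances by aligning the proposals along the two gradients of $\log\pi$. For Gaussian targets they prove that it is optimal within a natural class as $d\to\infty$. They also give a variant that is asymptotically optimal among all kernel couplings, and extend the analysis to some non-Gaussian targets. Their approach uses gradients and relies on the log acceptance ratio being nearly linear in the proposal.

We know of no earlier guarantee of near-optimality for all targets, nor of a lower bound on its cost. The following theorem provides both. It collects Propositions 1, 3 and 5.

**Theorem 1.**

1. *Let $\sigma>0$ and $8\le n\le d^2$. Then*
$$c\,\frac{\sigma^2d}{\sqrt n}\ \le\ \inf_{\bar P}\ \sup_{\pi,x,y}\ \operatorname{Ex}(x,y)\ \le\ C\,\frac{\sigma^2d}{\sqrt n},$$
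*where $\bar P$ ranges over implementable couplings that never use more than $n$ evaluations, and $\pi$ ranges over smooth targets.*
2. *For any $d$, $\sigma$ and $x\ne y$, no implementable coupling is maximally contractive at $(x,y)$ for all smooth targets.*

## 3 Nearly Maximally Contractive Couplings

Our couplings first match the lengths of the two increments, which is a one-dimensional problem. They then turn both increments toward a common random direction without changing their laws. Section 3.1 describes the second operation, and Sections 3.2 and 3.3 assemble the couplings. Throughout, $k$ is an integer with $1\le k\le d$.

### 3.1 Steering a Draw Toward a Common Reference

Let $b:\mathbb R^d\to[0,1]$ be measurable with $\beta=\int b\,d\gamma>0$. We hold a draw $Z\sim b\gamma/\beta$ and an independent reference $G\sim\gamma$. We want a new draw from $b\gamma/\beta$ that points in nearly the direction of $G$. Selecting among independent draws is of little use, since they will all be almost orthogonal to $G$. We search instead on a random $k$-dimensional torus.

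Let $o:[0,1]\to\mathbb R^2$ traverse the unit circle once at constant speed. For $\theta\in[0,1]^k$ define the unit vector

$$u(\theta)=k^{-1/2}\big(o(\theta_1),\dots,o(\theta_k)\big)\in\mathbb R^{2k}.$$

A *configuration* $\omega=(A,\theta,\varphi)$ consists of a $d\times2k$ matrix and two points of $[0,1]^k$. It determines two vectors,

$$z(\omega)=Au(\theta),\qquad g(\omega)=Au(\varphi).$$

Let $\nu$ be the law under which $A$ has independent standard Normal entries and $\theta,\varphi$ are uniform, all independently. Both $z$ and $g$ have law $\gamma$ under $\nu$. To draw from $\nu(\cdot\mid z=v)$, draw from $\nu$ and replace $A$ by $A+(v-Au(\theta))u(\theta)^\top$. The same recipe with $\varphi$ in place of $\theta$ gives $\nu(\cdot\mid g=v)$.

---

**Algorithm 1.** Steer $Z\sim b\gamma/\beta$ toward $G$

1. Draw $\omega^1\sim\nu(\cdot\mid z=Z)$.
2. Attempt a move to a torus through $G$:
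   - (a) Independently draw $\omega^2,\dots,\omega^{k^2}$ from $\nu(\cdot\mid g=g(\omega^1))$ and $\tilde\omega^1,\dots,\tilde\omega^{k^2}$ from $\nu(\cdot\mid g=G)$.
   - (b) Let $S$ and $\tilde S$ be the averages of $b(z(\omega^j))$ and $b(z(\tilde\omega^j))$ over $1\le j\le k^2$.
   - (c) With probability $1\wedge\tilde S/S$, set $(A,\theta,\varphi)=\tilde\omega^j$, choosing $j$ with probability proportional to $b(z(\tilde\omega^j))$. Otherwise set $(A,\theta,\varphi)=\omega^1$.
3. For $i=1,\dots,k$:
   - (a) Set $\theta^1=\theta$. For $j=2,\dots,k$, form $\theta^j$ by keeping the first $i-1$ coordinates of $\theta$ and drawing the others uniformly.
   - (b) Let $\hat F$ be the distribution function with mass proportional to $b(Au(\theta^j))$ at $\theta^j_i$.
   - (c) Among the candidates with $\hat F(\theta^j_i)\ge\varphi_i$, set $\theta$ to the one with the smallest $\theta^j_i$.
4. Return $Z'=Au(\theta)$.

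---

Step 2 is a particle independent Metropolis–Hastings move, and each round of Step 3 is a conditional importance resampling move (Andrieu et al., 2010). This is why the output is exact. Step 2 usually succeeds because $z$ and $g$ are only weakly dependent under $\nu$. Step 3 uses the coordinates of $\varphi$ as its resampling uniforms, which pulls $\theta$ toward $\varphi$ one coordinate at a time.

**Lemma 1.** *If $Z\sim b\gamma/\beta$ and $G\sim\gamma$ are independent, then Algorithm 1 returns $Z'\sim b\gamma/\beta$ after at most $3k^2-k$ evaluations of $b$, and*

$$\beta\ \mathbb E\left|\frac{Z'}{|Z'|}-\frac G{|G|}\right|^2\le\frac Ck.$$

See Appendix A for the proof. The factor $\beta$ will be matched by the probability of an accepted move, so we will need no lower bound on the acceptance rate.

Step 3 is a sampled form of the Knothe–Rosenblatt map, and its analysis follows the entropy argument of Marton (1986) and Talagrand (1996). Etesami et al. (2020) and Beigi et al. (2025) made arguments of this kind algorithmic. In particular, Beigi et al. transport a Gaussian to its restriction to a set, in expected time polynomial in the dimension and in the inverse measure of the set. The random torus and the retained draw $Z$ let us work with a fixed budget that depends on neither. The torus extends the random ellipse of Murray et al. (2010).

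### 3.2 $\bar P_{\mathrm S}$, a Steered Coupling with a Fixed Budget

We describe the next step in a generality that also covers Section 3.3. Consider a probability measure

$$\mu=(h\gamma+\rho\,\delta_0)/t,\qquad h:\mathbb R^d\to[0,1],\quad \rho\ge0,\quad 0<t\le1.\tag{2}$$

Let $J$ be uniform on $\{1,\dots,k^2\}$ and let $G\sim\gamma$ be independent of $J$. All other random choices are made independently of these two.

---

**Algorithm 2.** Draw $\xi\sim\mu$ using the shared variables $(J,G)$

1. Draw $k^2$ independent points from $\mu$ and sort them by norm.
2. Let $\xi^\circ$ be the point of rank $J$, and set $R=|\xi^\circ|$. If $R=0$, return $\xi=0$.
3. Set $b(z)=h(Rz/|z|)$ and $Z=|N|\,\xi^\circ/R$, with a fresh $N\sim\gamma$.
4. Obtain $Z'$ from Algorithm 1 and return $\xi=RZ'/|Z'|$.

---

**Lemma 2.** *Let $\mu_0,\mu_1$ have the form (2) with a common $t$ and with atoms $\rho_0/t$ and $\rho_1/t$. Let $\lambda_0,\lambda_1$ be the corresponding laws of the norm. Run Algorithm 2 for both measures with the same $(J,G)$. Then the outputs satisfy $\xi_i\sim\mu_i$ and*

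$$\mathbb E|\xi_0-\xi_1|^2\le W_2^2(\lambda_0,\lambda_1)+\frac{Cd}{tk}.\tag{3}$$

*Moreover,*

$$\big|\,t\,W_2^2(\lambda_0,\lambda_1)-d\,|\rho_0-\rho_1|\,\big|\le C\sqrt d.\tag{4}$$

*Proof.* We first consider a single run. A point of uniformly random rank is a uniformly chosen member of the sample, so $\xi^\circ\sim\mu$. Let $\beta(s)$ be the average of $h$ over the sphere of radius $s$, and let $\chi_d$ be the law of $|N|$. On $(0,\infty)$ the law of $R$ is $\beta(s)\chi_d(ds)/t$.

Given $R=s>0$, the direction of $\xi^\circ$ has density proportional to $h(s\,\cdot)$ on the unit sphere. Hence $Z\sim b\gamma/\beta(s)$, independently of $G$. By Lemma 1, $\Theta=Z'/|Z'|$ has the same conditional law as the direction of $\xi^\circ$, so $\xi\sim\mu$. Integrating the bound of Lemma 1 over $s$ gives

$$\mathbb E\Big[\big|\Theta-G/|G|\big|^2;\ R>0\Big]\le\frac C{tk}.\tag{5}$$

The inequality $(v-3d)_+\le v^2/(12d)$, applied to $v=|N|^2-d$, also gives

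$$\mathbb E(R^2-4d)_+\le t^{-1}\,\mathbb E(|N|^2-4d)_+\le\frac1{6t}.\tag{6}$$

For the two runs together,

$$|\xi_0-\xi_1|^2=(R_0-R_1)^2+R_0R_1|\Theta_0-\Theta_1|^2,$$

where the last term is zero if either length is zero. We have $R_0R_1\le4d+(R_0^2-4d)_++(R_1^2-4d)_+$ and $|\Theta_0-\Theta_1|^2\le4$. By (5), (6), and the triangle inequality through $G/|G|$, the last term has expectation at most $Cd/(tk)+4/(3t)$.

For the first term, let $H_i(s)=\lambda_i((s,\infty))$, and let $\hat H_i$ be its empirical version from Step 1. The two runs use the same rank, so

$$\mathbb E R_0R_1=\int_0^\infty\!\!\int_0^\infty\mathbb E\big[\hat H_0(s)\wedge\hat H_1(s')\big]\,ds\,ds'.$$

The optimal coupling of $\lambda_0$ and $\lambda_1$ is the quantile coupling, for which the same formula holds with $H_i$ in place of $\hat H_i$. Therefore

$$\mathbb E(R_0-R_1)^2-W_2^2(\lambda_0,\lambda_1)=2\iint\Big(H_0(s)\wedge H_1(s')-\mathbb E\big[\hat H_0(s)\wedge\hat H_1(s')\big]\Big)\,ds\,ds'.$$

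Since $\mathbb E|\hat H_i(s)-H_i(s)|\le1/(2k)$, the integrand is at most $1/k$. We use this bound on $[0,2\sqrt d]^2$. Outside that square the integrand is at most $t^{-1}\mathbb P(|N|>\max(s,s'))$, whose integral is $t^{-1}\mathbb E(|N|^2-4d)_+$. The right side is thus at most $8d/k+1/(3t)$. As $k\le d$, this proves (3).

For (4), let $\lambda_i^*$ be obtained from $\lambda_i$ by moving all its mass on $(0,\infty)$ to $\sqrt d$. Then

$$tW_2^2(\lambda_i,\lambda_i^*)\le\mathbb E(|N|-\sqrt d)^2\le2,\qquad tW_2^2(\lambda_0^*,\lambda_1^*)=d\,|\rho_0-\rho_1|\le d.$$

The triangle inequality for $W_2$ now gives (4). ∎

We define $\bar P_{\mathrm S}$ by running Algorithm 2 for $\mu_x$ and $\mu_y$ with the same $(J,G)$, and returning $X=x+\sigma\xi$ and $Y=y+\sigma\eta$.

**Proposition 1.** *For every target and all $x,y$, $\bar P_{\mathrm S}((x,y),\cdot)$ is a coupling of $P(x,\cdot)$ and $P(y,\cdot)$. It uses at most $8k^2$ evaluations of $\pi$, and $\operatorname{Ex}(x,y)\le C\sigma^2d/k$.*

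*Proof.* Apply Lemma 2 with $t=1$. The norm is 1-Lipschitz, so $W_2(\lambda_x,\lambda_y)\le W_2(\mu_x,\mu_y)$. The bound on the excess then follows from (1) and (3). Each chain evaluates $\pi$ once at its current state, $k^2$ times in Step 1 of Algorithm 2, and at most $3k^2-1$ times in Algorithm 1. ∎

Taking $k=\lfloor\sqrt{n/8}\rfloor$ proves the upper bound in Theorem 1. Neither chain needs to know the state of the other. Any number of chains can therefore share $(J,G)$, and the guarantee then holds for every pair. Apart from the evaluations, each chain performs $O(dk^3)$ arithmetic operations.

Taking $k=d$ in Lemma 2 also identifies the optimum itself.

**Corollary 1.** *For every target and all $x,y$,*

$$0\le W_2^2(\mu_x,\mu_y)-W_2^2(\lambda_x,\lambda_y)\le C,\qquad\big|W_2^2(\mu_x,\mu_y)-d\,|r(x)-r(y)|\big|\le C\sqrt d.$$

At order $d$, the difference between the rejection probabilities is thus the only obstacle to moving the two chains in parallel.

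### 3.3 $\bar P_{\mathrm{MS}}$, a Maximal Coupling with Steered Residuals

The full-kernel couplings of OWJ first attempt a meeting. If it fails, they draw from the residual distributions independently or by reflection. We keep their first step and steer the residuals.

For $x\ne y$, let $t=1-\int f(x,v)\wedge f(y,v)\,dv>0$. By Lemma 1 of OWJ, this is the total variation distance between $P(x,\cdot)$ and $P(y,\cdot)$. The residual law of the increment from $x$ is

$$\tilde\mu_x=\frac{h_x\gamma+r(x)\delta_0}t,\qquad h_x(z)=\frac{\big(f(x,v)-f(y,v)\big)_+}{q(x,v)}\quad\text{at }v=x+\sigma z.$$

We define $\tilde\mu_y$ symmetrically. Both measures have the form (2).

---

**Algorithm 3.** Draw $(X,Y)\sim\bar P_{\mathrm{MS}}((x,y),\cdot)$

1. Draw $X\sim P(x,\cdot)$ and a uniform $U$. If $X\ne x$ and $Uf(x,X)\le f(y,X)$, return $(X,X)$.
2. Otherwise discard $X$. Run Algorithm 2 for $\tilde\mu_x$ and $\tilde\mu_y$ with the same $(J,G)$ to obtain $\xi$ and $\eta$.
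3. Return $(x+\sigma\xi,\ y+\sigma\eta)$.

---

To draw from $\tilde\mu_x$, repeat the experiment in Step 1 until its test fails, and keep the increment of that draw. Exchanging $x$ and $y$ gives a draw from $\tilde\mu_y$.

**Proposition 2.** *For every target and all $x\ne y$, $\bar P_{\mathrm{MS}}((x,y),\cdot)$ is a maximal coupling of $P(x,\cdot)$ and $P(y,\cdot)$. It uses at most $8k^2+3$ evaluations in expectation, and*

$$\operatorname{Ex}(x,y)\le C\sigma^2\big(d/k+\sqrt d\big).$$

*In particular, the excess is at most $C\sigma^2d/k$ when $k\le\sqrt d$.*

*Proof.* Step 1 returns a common point with density $f(x,\cdot)\wedge f(y,\cdot)$. Step 2 is reached with probability $t$, and by Lemma 2 it supplies the rest of each marginal. The output is therefore a coupling, and it meets with the largest possible probability $1-t$.

Each residual draw costs $1/t$ evaluations on average. The expected total is at most $3+t(2k^2/t+6k^2)\le8k^2+3$.

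On a meeting, $|\xi-\eta|^2=|x-y|^2/\sigma^2$. The meeting probability is at most $\int q(x,v)\wedge q(y,v)\,dv\le\exp(-|x-y|^2/8\sigma^2)$. Meetings thus contribute at most $8/e$ to $\mathbb E|\xi-\eta|^2$. By (3) and (4), Step 2 contributes at most

$$d\,|r(x)-r(y)|+C\sqrt d+Cd/k.$$

Corollary 1 and (1) complete the proof. ∎

## 4 Examples and Lower Bounds

### 4.1 Targets with Fine-Scale Structure

Our first example makes each evaluation no more informative than a coin toss. Exactness then forces the coupling to respond to sampling noise, even when the two rejection probabilities are almost equal. The argument uses two classical facts about unbiased estimation: completeness of the binomial family, and the sequential information inequality (Wolfowitz, 1947).

**Proposition 3.** *Let $|x-y|\ge\sigma$ and $1\le n\le e^d$. Consider an implementable coupling, and allow each evaluation to return all derivatives of $\pi$ as well.*

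1. *If it never uses more than $n$ evaluations, then $\operatorname{Ex}(x,y)\ge c\sigma^2d/\sqrt n$ for some target.*
2. *If it uses at most $n$ evaluations in expectation on every smooth target, then $\operatorname{Ex}(x,y)\ge c\sigma^2d/n$ for some target.*

*In both cases the target can be taken smooth and within a factor of two of a Normal density.*

*Proof.* Let $m=(x+y)/2$, and let $H$ be the open half-space of points nearer to $x$ than to $y$. Given $\varepsilon>0$, use a fine grid to choose finitely many smooth functions $\psi_j:\mathbb R^d\to[0,1]$ with the following properties:

- Their supports are disjoint compact subsets of $H\setminus\{x\}$ of diameter at most $\varepsilon$.
- $\sum_j\psi_j=1$ on $H$, outside a set of measure at most $\varepsilon$ under $Q(x,\cdot)+Q(y,\cdot)$.

Let $\psi_j'$ be the mirror image of $\psi_j$ across $\partial H$. Take independent bits $\zeta_j\sim\operatorname{Bern}(p)$ and $\zeta_j'\sim\operatorname{Bern}(1/2)$, and define the random target

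$$\pi(v)=e^{-\varepsilon|v-m|^2}\Big(1-\tfrac12\sum_j\zeta_j\psi_j(v)-\tfrac12\sum_j\zeta_j'\psi_j'(v)\Big).$$

The values $\pi(x)=\pi(y)$ do not depend on the bits. We write $\mathbb E_p$ for the average over both the target and the algorithm.

*The optimum is small at $p=1/2$.* Let $F$ be bounded and continuous. The integral $\int F\,d\mu_x$ is a constant plus one independent term for each bit. Each term is bounded by $2\|F\|_\infty$ times the $Q(x,\cdot)$-mass of the corresponding support. The variance therefore tends to zero with $\varepsilon$, while the mean tends to $\frac34\int F\,d\gamma+\frac14F(0)$.

The same holds for $\mu_y$, so both measures converge weakly in probability to $\frac34\gamma+\frac14\delta_0$. Both are dominated by $\gamma+\delta_0$, which makes their second moments uniformly integrable. Hence

$$\mathbb E_{1/2}\,W_2^2(\mu_x,\mu_y)\to0\qquad\text{as }\varepsilon\to0.\tag{7}$$

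*The acceptance decisions must sometimes differ.* Let $D=1(X\ne x)-1(Y\ne y)$ and $\delta=\mathbb P_{1/2}(D\ne0)$. For each target the mean of $D$ is $r(y)-r(x)$, which is an affine function of the bits. By mirror symmetry its average vanishes at $p=1/2$. Thus there is a number $\alpha$ such that

$$\mathbb E_pD=\alpha\,(p-\tfrac12)\qquad\text{for all }p\in[0,1].\tag{8}$$

As $\varepsilon\to0$, we have $\alpha\to-\frac12\big(Q(x,H)-Q(y,H)\big)$. Since $|x-y|\ge\sigma$, this limit has absolute value at least $\Phi(1/2)-1/2>1/6$, where $\Phi$ is the standard Normal distribution function. So $|\alpha|\ge1/6$ for small $\varepsilon$.

An evaluation, with or without derivatives, depends on at most one bit. We may therefore supply the bits $\zeta_j$ from an independent $\operatorname{Bern}(p)$ sequence $B_1,B_2,\dots$, in the order in which they are first needed.

In case 1, $D$ is a function of $B_1,\dots,B_n$ and of independent randomness whose law does not involve $p$. Let $T=B_1+\dots+B_n$. Then $\mathbb E_p[D\mid T]$ does not depend on $p$. The polynomials $p^j(1-p)^{n-j}$ are linearly independent, so (8) forces

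$$\mathbb E[D\mid T]=\alpha\,(T/n-\tfrac12).$$

Consequently $\delta\ge|\alpha|\,\mathbb E_{1/2}|T/n-\frac12|\ge c/\sqrt n$.

In case 2, let $M$ be the number of terms of the sequence that are read. This is a bounded stopping time with $\mathbb E_{1/2}M\le n$. Differentiating (8) at $p=1/2$ gives

$$\alpha=\mathbb E_{1/2}\Big[D\sum_{i\le M}(4B_i-2)\Big].$$

The sum has second moment $4\,\mathbb E_{1/2}M$. By the Cauchy–Schwarz inequality, $\alpha^2\le4n\delta$, so $\delta\ge c/n$.

*Differing decisions are costly.* When $D\ne0$, exactly one increment is nonzero, and $|\xi-\eta|$ is its length. The Chernoff bound for a chi-squared variable gives, for $0<\kappa<1$,

$$\mathbb P(0<|\xi|^2\le\kappa d)\le(e\kappa)^{d/2},$$

and likewise for $\eta$. In both cases $\delta\ge ce^{-d}$. We can thus fix an absolute constant $\kappa$ such that $(e\kappa)^{d/2}\le\delta/4$ for all $d$. It follows that $\mathbb E_{1/2}|\xi-\eta|^2\ge\kappa d\delta/2$.

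By (1) and (7), the stated bounds hold for the average excess once $\varepsilon$ is small. They therefore hold for at least one target. ∎

Since $d^2\le e^d$, case 1 proves the lower bound in Theorem 1. Case 2 applies to any coupling with a bounded expected number of density and gradient evaluations, including those of Section 2.2. As $d$ grows, the worst-case excess of each of them is of the largest possible order, $\sigma^2d$.

### 4.2 Normal Targets with a Hidden Direction

The preceding targets vary on a much smaller scale than the proposal. For couplings that use only density values, a lower bound also holds on well-conditioned Normal targets.

**Proposition 4.** *Let $d\ge2$ and $n\ge1$. Suppose an implementable coupling uses only values of $\pi$, and at most $n$ of them in expectation on every Normal target. Then there are states $x,y$ and a Normal target with condition number $3$ for which*

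$$\operatorname{Ex}(x,y)\ge\sigma^2\,(cd/n-C).$$

*Proof.* We may assume $d$ is large, since otherwise the claim holds by enlarging $C$. Fix a unit vector $e_0$ and let $x=-y=\sigma d\,e_0$. Draw $v$ uniformly from the unit sphere of $e_0^\perp$, and set

$$\pi(w)=\exp\Big(-\frac{|w|^2+\langle e_0,w\rangle\langle v,w\rangle}{\sigma^2d}\Big).$$

The eigenvalues of the precision matrix are $1$, $2$ and $3$, divided by $\sigma^2d$. The target is even, so $\eta$ has the law of $-\xi$. Thus $\lambda_x=\lambda_y$, and $W_2^2(\mu_x,\mu_y)\le C$ by Corollary 1.

Writing $z_1=\langle e_0,z\rangle$ and $z_2=\langle v,z\rangle$, we have

$$a_x(z)=1\wedge\exp\big(-2z_1-z_2-(|z|^2+z_1z_2)/d\big).$$

As $d\to\infty$, $\mathbb E\langle v,\xi\rangle$ tends to $\mathbb E[Z_2(1\wedge e^{-2Z_1-Z_2-1})]<0$, where $Z_1,Z_2$ are independent standard Normal variables. Hence $\mathbb E\langle v,\eta-\xi\rangle\ge c$.

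An evaluation at $w$ is determined by $\langle v,w\rangle$, and we may reveal this number to the algorithm. Project the evaluation points onto $e_0^\perp$ and orthonormalize them in order, obtaining $e_1,\dots,e_M$ with $\mathbb EM\le n$. Condition on the algorithm's random seed and on $\langle v,e_j\rangle$ for $j<i$. The rest of $v$ is then uniform on a sphere of radius at most one in a space of dimension $d-i$.

It follows that the conditional mean of $v$ when the algorithm stops is $\hat v=\sum_{i\le M}\langle v,e_i\rangle e_i$, and

$$\mathbb E|\hat v|^2\le\sum_{i\le d/2}\frac{\mathbb P(M\ge i)}{d-i}+\mathbb P(M>d/2)\le\frac{4n}d.$$

The output is a function of the seed and the revealed numbers, so

$$c\le\mathbb E\langle\hat v,\eta-\xi\rangle\le(4n/d)^{1/2}\big(\mathbb E|\xi-\eta|^2\big)^{1/2}.$$

Thus $\mathbb E|\xi-\eta|^2\ge cd/n$ for some $v$, and (1) gives the result. ∎

### 4.3 Exact Optimality Is Not Implementable

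Proposition 3 leaves room for an algorithm that reaches the optimum after a very long search. Our last example rules this out.

**Proposition 5.** *For any $d$, $\sigma$ and $x\ne y$, every implementable coupling has $\operatorname{Ex}(x,y)>0$ for some smooth target. This remains true if evaluations also return derivatives.*

*Proof.* We use the fact that any two points $(\xi,\eta)$ and $(\xi',\eta')$ in the support of a $W_2$-optimal coupling satisfy $\langle\xi-\xi',\eta-\eta'\rangle\ge0$ (Villani, 2009, Theorem 5.10). Suppose that an algorithm has zero excess at $(x,y)$ for every smooth target.

Let $m=(x+y)/2$ and $\pi_0(v)=\exp(|x-m|^2-|v-m|^2)$, so that $\pi_0(x)=\pi_0(y)=1$. For this target, the continuous functions $a_x$ and $a_y$ differ at $(m-x)/\sigma$. Hence $\mu_x\ne\mu_y$, and the support of the output contains a point $(\xi_0,\eta_0)$ with $\xi_0\ne\eta_0$.

Put $z_0=(\xi_0+\eta_0)/2$. Then $\langle\xi_0-z_0,\eta_0-z_0\rangle<0$. There are therefore open neighborhoods $E$ of $(\xi_0,\eta_0)$ and $E'$ of $(z_0,z_0)$ such that no optimal coupling charges both.

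Fix $\varepsilon>0$. Almost every run on $\pi_0$ evaluates finitely many points. These lie in some finite union of open balls with rational centers and radii and total volume at most $\varepsilon$. There are only countably many such unions. So for one of them, say $O$, there is positive probability that all evaluations lie in $O$ and the output lies in $E$.

Choose a smooth, compactly supported $\psi:\mathbb R^d\to[0,1]$ that vanishes on $O$ and equals one on the ball of radius $1/\varepsilon$ about $m$, except on a set of volume at most $2\varepsilon$. Let

$$\pi_\varepsilon=\psi+(1-\psi)\pi_0.$$

This is a smooth target that agrees with $\pi_0$ on $O$. The output on $\pi_\varepsilon$ therefore charges $E$, for every $\varepsilon$.

We also have $\pi_\varepsilon(x)=\pi_\varepsilon(y)=1$. As $\varepsilon\to0$, both increment laws converge to $\gamma$ in total variation. They are dominated by $\gamma+\delta_0$, so they also converge in $W_2$. Optimality then forces $\mathbb E|\xi-\eta|^2\to0$, and the output converges weakly to $(Z,Z)$ with $Z\sim\gamma$. For small $\varepsilon$ it charges $E'$ as well as $E$, a contradiction. ∎

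## 5 Discussion

The two one-step criteria have very different costs. The meeting probability can be maximized exactly with a bounded expected number of evaluations. Contraction can only be approximated, with worst-case excess of order $\sigma^2d/\sqrt n$ under a fixed budget $8\le n\le d^2$. Proposition 2 shows that maximality can be imposed as well, at an additional excess of at most $C\sigma^2\sqrt d$.

With $\sigma^2=\ell^2/d$, the excess of $\bar P_{\mathrm S}$ is at most $C\ell^2/k$. It is therefore asymptotically optimal in the sense of Papp and Sherlock (2022) for every sequence of targets, however slowly $k$ grows. It also turns Wasserstein bounds for the kernel into bounds for a coupling that can be simulated. If $W_2^2(P(x,\cdot),P(y,\cdot))\le(1-\kappa)|x-y|^2+L$ for all $x,y$ and some $\kappa\in(0,1]$, then iterating Proposition 1 gives

$$\mathbb E|X_t-Y_t|^2\le(1-\kappa)^t|x-y|^2+\frac{L+C\sigma^2d/k}{\kappa}.$$

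We make no claim about meeting times. Our constants are large and unoptimized, and we have not studied the algorithms numerically.

Several questions remain. When only the expected number of evaluations is limited, our bounds leave a gap between $\sigma^2d/n$ and $\sigma^2d/\sqrt n$. For log-concave targets, our only lower bound is Proposition 4. We also do not know how quickly the excess can fall below order $\sigma^2$ once $n$ exceeds $d^2$. Finally, it would be useful to extend the construction to proposals with a drift, such as those of the Metropolis-adjusted Langevin algorithm.

## A Appendix

This appendix proves Lemma 1. We write $\Pi(d\omega)=b(z(\omega))\,\nu(d\omega)/\beta$. Step 1 of Algorithm 1 produces $\omega^1\sim\Pi$, independently of $G$.

### A.1 Validity and rejection probability of Step 2

Let $\mathcal M$ be the law of a batch formed by drawing a vector from $\gamma$ and then $k^2$ independent configurations from $\nu$ conditioned on $g$ being that vector.

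Move $\omega^1$ to a uniformly random position $I$ in the first batch. That batch and $I$ then have density $b(z(\omega^I))/(k^2\beta)$ with respect to $\mathcal M$ times counting measure. The second batch is independent of them and has law $\mathcal M$, because $G\sim\gamma$. Together with its selected index $j$, it has density $b(z(\tilde\omega^j))/(k^2\tilde S)$ on $\{\tilde S>0\}$.

For a given batch and index, the ratio of the first density to the second is the batch average divided by $\beta$. Step 2(c) is therefore an independence Metropolis–Hastings move that preserves the first law. Batches with $\tilde S=0$ are always rejected. Hence the configuration after Step 2 has law $\Pi$.

Summing over $I$ shows that the first batch has density $S/\beta$ with respect to $\mathcal M$. Thus

$$\beta\,\mathbb P(\text{Step 2 rejects})=\mathbb E_{\mathcal M\otimes\mathcal M}(S-\tilde S)_+\le\big(\tfrac12\operatorname{Var}_{\mathcal M}S\big)^{1/2}.$$

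Since $0\le b\le1$, conditioning on $g$ gives

$$\operatorname{Var}_{\mathcal M}S\le\frac1{4k^2}+\operatorname{Var}_\nu\mathbb E_\nu[b(z)\mid g].$$

Under $\nu$, the vector $g$ is independent of $(\theta,\varphi)$. Given $(\theta,\varphi)$, the vectors $z$ and $g$ are standard Normal with cross-covariance $\varrho I_d$, where $\varrho=\langle u(\theta),u(\varphi)\rangle$. By Mehler's formula, the map $b\mapsto\mathbb E_\nu[b(z)\mid g]$ multiplies the Hermite component of degree $j$ by $\mathbb E\varrho^j$.

Now $\varrho$ is the average of the cosines of $k$ independent uniform angles. Its odd moments vanish, and its even moments of positive order are at most $\mathbb E\varrho^2=1/(2k)$. Therefore

$$\operatorname{Var}_\nu\mathbb E_\nu[b(z)\mid g]\le\frac{\operatorname{Var}_\gamma b}{4k^2}\le\frac1{16k^2},$$

and we obtain

$$\beta\,\mathbb P(\text{Step 2 rejects})\le\frac1{2k}.\tag{9}$$

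### A.2 Validity and accuracy of Step 3

Write $w(\theta)=b(Au(\theta))$. We claim that before round $i$, the pair $(A,\theta)$ has density $w/\beta$ with respect to its law under $\nu$, and that $(\varphi_i,\dots,\varphi_k)$ is uniform and independent of it. This holds for $i=1$ because the configuration has law $\Pi$.

Assume the claim for $i$, and list the $k$ candidates in random order. Let $\mathbb E_0$ refer to the law under which $A$ is standard Normal, while the shared first $i-1$ coordinates and all remaining coordinates of the candidates are independent uniforms. Relative to this law, the matrix and the candidates have density $V/\beta$, where

$$V=\frac1k\sum_{j=1}^kw(\theta^j).$$

The variable $\varphi_i$ is uniform and independent of the matrix and the candidates, so candidate $j$ is selected with probability $w(\theta^j)/(kV)$. Multiplying by $V/\beta$ and summing over $j$ shows that the new pair $(A,\theta)$ again has density $w/\beta$. The later coordinates of $\varphi$ have not been used, which completes the induction. In particular, $Z'\sim b\gamma/\beta$.

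Coordinate $i$ of $\theta$ does not change after round $i$, and its final value is $\hat F^{-1}(\varphi_i)$. For any distribution function on $[0,1]$,

$$\int_0^1(\hat F^{-1}(v)-v)^2\,dv=\int_0^1(\hat F(s)-s)^2\,ds,$$

because both sides are the integral of $2|s-v|$ over the region between the graph and the diagonal. Define

$$L(s)=\frac1k\sum_{j=1}^kw(\theta^j)\big(1(\theta^j_i\le s)-s\big)=V\,(\hat F(s)-s).$$

With the convention $0/0=0$, the final value of $\theta_i$ then satisfies

$$\beta\,\mathbb E(\theta_i-\varphi_i)^2=\int_0^1\mathbb E_0\big[L(s)^2/V\big]\,ds.\tag{10}$$

Let $w_i=\mathbb E_\nu[w\mid A,\theta_1,\dots,\theta_i]$. Under $\mathbb E_0$, condition on $A$ and the shared coordinates, and put $m=w_{i-1}$. If $m=0$ there is no contribution to (10), so assume $m>0$.

Both $V$ and $L(s)$ are averages of $k$ independent terms bounded in absolute value by $w(\theta^j)\le1$. Each therefore has conditional variance at most $m/k$. Their conditional means are $m$ and $m(F(s)-s)$, where $F$ is the distribution function of the density $w_i/m$ on $[0,1]$.

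Let $K$ be the relative entropy of this density with respect to the uniform law. Pinsker's inequality gives $(F(s)-s)^2\le K/2$. Since $|L(s)|\le V$,

$$\frac{L(s)^2}V\le\frac{2L(s)^2}m+\frac m2\,1(V<m/2).$$

By the preceding bounds and Chebyshev's inequality, the conditional expectation of the right side is at most

$$\frac2m\Big(\frac{m^2K}2+\frac mk\Big)+\frac m2\cdot\frac4{mk}=mK+\frac4k.$$

The expectation of $mK$ is $\mathbb E_\nu[w_i\log w_i]-\mathbb E_\nu[w_{i-1}\log w_{i-1}]$. These differences telescope, and $-1/e\le s\log s\le0$ on $[0,1]$. Summing (10) over $i$ gives

$$\beta\,\mathbb E|\theta-\varphi|^2\le1/e+4<5.\tag{11}$$

### A.3 Distance to the reference and computation cost

The curve $o$ has speed less than $\sqrt{40}$, so $|u(\theta)-u(\varphi)|^2\le40\,|\theta-\varphi|^2/k$.

Call a run *good* if Step 2 accepts, $\|A\|_{\mathrm{op}}\le4\sqrt d$, and $|Au(\varphi)|^2\ge d/2$. On a good run $Au(\varphi)=G$, and

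$$\left|\frac{Z'}{|Z'|}-\frac G{|G|}\right|^2\le\frac{4|Z'-G|^2}{|G|^2}\le128\,|u(\theta)-u(\varphi)|^2\le\frac Ck\,|\theta-\varphi|^2.\tag{12}$$

A standard Normal $d\times2k$ matrix has operator norm above $\sqrt d+\sqrt{2k}+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). As $k\le d$, this gives

$$\nu\big(\|A\|_{\mathrm{op}}>4\sqrt d\big)\le e^{-d/2}\le1/d.$$

Chebyshev's inequality gives $\nu(|g|^2<d/2)\le8/d$. Step 3 changes neither $A$ nor $\varphi$, and $\beta\Pi\le\nu$. Together with (9), these facts yield

$$\beta\,\mathbb P(\text{the run is not good})\le\frac1{2k}+\frac9d\le\frac{10}k.$$

The squared distance between two unit vectors is at most $4$. Combining this with (11) and (12) proves the bound in Lemma 1.

Finally, Step 2 evaluates $b$ at $2k^2$ points, and each of the $k$ rounds of Step 3 evaluates it at $k-1$ new points. The total is $3k^2-k$. ∎
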